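# Recovery of Sparse Vectors with Entries of Unequal Sizes via ℓ_q-minimization for $0<q\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in the Foucart–Lai theorem on ℓ_q-minimization, the sparsity $s$ can be replaced by an effective sparsity $r\le s$. For $q<1$, this is comparable to the largest number of entries having the same order of magnitude. The resulting condition is weaker than the sharp uniform bound on $\delta_{2s}$ for every vector whose nonzero entries are not all equal in modulus. In a form localized at the support, it is optimal for each individual vector, up to a shift of the order by one. Finally, we prove that the least number of measurements with which ℓ_q-minimization recovers all $s$-sparse vectors of effective sparsity at most $r$ is of order $s+qs\log(N/s)/\log(2s/r)$.

## 1 Introduction

This paper asks which matrices allow a given sparse vector $\mathbf x\in\mathbb R^N$ to be recovered from $m<N$ linear measurements $\mathbf y=A\mathbf x$. The recovery method is, for some $0<q\le1$,

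$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\qquad\text{subject to}\quad A\mathbf z=\mathbf y, \tag{P$_q$}$$

and we say that $\mathbf x$ is *recovered* if it is the only solution. Let $\|\mathbf z\|_0$ be the number of nonzero entries of $\mathbf z$, let $\alpha_k,\beta_k$ be the best constants in

$$\alpha_k\|\mathbf z\|_2\le\|A\mathbf z\|_2\le\beta_k\|\mathbf z\|_2,\qquad\|\mathbf z\|_0\le k,$$

and let $\gamma_k:=\beta_k^2/\alpha_k^2$. When $A$ is optimally scaled, $\gamma_k=(1+\delta_k)/(1-\delta_k)$, where $\delta_k$ is the Restricted Isometry Constant. Foucart and Lai [7, Theorem 3.1] proved that all $s$-sparse vectors are recovered, stably with respect to noise and to lack of sparsity, if

$$\gamma_{2t}-1<4(\sqrt2-1)(t/s)^{1/q-1/2}\qquad\text{for some integer }t\ge s. \tag{1}$$

Sharp conditions have since been found. For $q=1$, they are $\delta_{ts}<\sqrt{(t-1)/t}$ when $t\ge4/3$, due to Cai and Zhang [1], and $\delta_{ts}<t/(4-t)$ when $t<4/3$, due to Zhang and Li [15]. For $q<1$, Zhang and Li [16] obtained a bound on $\delta_{2s}$ that meets the counterexamples of Davies and Gribonval [5]. Orders between $s$ and $2s$ are treated in [10, 12], and higher orders in [11]. The number of measurements needed to recover all $s$-sparse vectors by (P$_q$) is also known: it is of order $s+qs\log(N/s)$, see [2, 8].

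These results treat all $s$-sparse vectors alike. For $q=1$, recovery depends only on the signs of the entries, but for $q<1$ their sizes matter too. Decay of the entries is known to help other methods, such as orthogonal matching pursuit [3] and iterative support detection [14]. For (P$_q$) with Gaussian matrices, Wang, Xu, and Tang [13] studied recovery of all vectors with a fixed support and sign pattern. Here we determine how the restricted isometry condition for (P$_q$) depends on the sizes of the entries.

In Section 2, we define the effective sparsity and state a condition for exact recovery. For fixed $q<1$, it allows $\delta_{2s}$ to be arbitrarily close to $1$ when the entries are spread over enough scales, which no uniform condition can do. Section 3 contains the main result, Theorem 3.1, which derives the error estimates of [7] from this condition. In Section 4, we prove optimality for every vector and treat orders smaller than $s$. In Section 5, we determine the number of measurements up to absolute constants. All results concern global minimizers, and no claim is made about computing them.

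## 2 Exact recovery of an individual vector

We write $\mathbf v_S$ for the vector equal to $\mathbf v$ on $S$ and to zero on the complement $\overline S$. Set

$$G_{\mathbf x}(\mathbf v):=\|\mathbf x\|_q^q-\|\mathbf x-\mathbf v\|_q^q .$$

The *effective sparsity* $r_q(\mathbf x)$ is the smallest real number $r\ge1$ such that

$$G_{\mathbf x}(\mathbf v)\le r^{1-q/2}\|\mathbf v\|_2^q\qquad\text{for all }\mathbf v\in\mathbb R^N. \tag{2}$$

We compare it with the largest number of entries in one dyadic range,

$$n(\mathbf x):=\max_{b>0}\#\{i:\ b\le|x_i|<2b\}.$$

**Lemma 2.1** *Let $\mathbf x\ne0$ have support $S$ of size $s$.*

*(a) One has $r_q(\mathbf x)\le s$. With $r=r_q(\mathbf x)$, equality holds in (2) for some $\mathbf v\neq0$ supported on $S$.*

*(b) One has $r_1(\mathbf x)=s$. For $q<1$, one has $r_q(\mathbf x)=s$ if and only if the $|x_i|$, $i\in S$, are all equal.*

*(c) For $q<1$, one has $n(\mathbf x)/4\le r_q(\mathbf x)\le C_q\,n(\mathbf x)$, where $C_q$ depends only on $q$.*

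**Proof.** For $\xi\ne0$, the $q$-triangle inequality and the bound $(1-t)^q\ge1-t$ on $[0,1]$ give

$$|\xi|^q-|\xi-u|^q\le\min\{|\xi|^q,\ |u|^q,\ |\xi|^{q-1}|u|\}. \tag{3}$$

Hence

$$G_{\mathbf x}(\mathbf v)\le G_{\mathbf x}(\mathbf v_S)\le\|\mathbf v_S\|_q^q\le s^{1-q/2}\|\mathbf v_S\|_2^q, \tag{4}$$

so $r_q(\mathbf x)\le s$, and only vectors supported on $S$ matter in (2). For $q=1$, a small multiple of $\operatorname{sgn}(\mathbf x)$ gives equality throughout (4). For $q<1$, (3) shows that $G_{\mathbf x}(\mathbf v)/\|\mathbf v\|_2^q$ has upper limit at most $0$ as $\mathbf v\to0$ and as $\mathbf v\to\infty$. This ratio is at least $1$ at $\mathbf v=\mathbf x$, so its supremum is attained and equals $r_q(\mathbf x)^{1-q/2}$. This proves (a).

Let $q<1$. Equality throughout (4) for $\mathbf v\neq 0$ forces the $|v_i|$, $i\in S$, to be equal and nonzero. Strict subadditivity of $t^q$ then forces $v_i=x_i$. Conversely, $\mathbf v=\mathbf x$ gives equality if the $|x_i|$, $i\in S$, are equal. This proves (b).

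For the lower bound in (c), take for $\mathbf v$ the restriction of $\mathbf x$ to $n:=n(\mathbf x)$ entries with moduli in $[b,2b)$. Then $nb^q\le r^{1-q/2}(4nb^2)^{q/2}$, so $r\ge n/4$. For the upper bound, summation over dyadic ranges gives, for $b,p>0$,

$$\sum_{|x_i|<b}|x_i|^q\le\frac{n\,b^q}{1-2^{-q}},\qquad\sum_{|x_i|\ge b}|x_i|^{-p}\le\frac{n\,b^{-p}}{1-2^{-p}}. \tag{5}$$

By (3), (5), and the Cauchy–Schwarz inequality,

$$G_{\mathbf x}(\mathbf v)\le\frac{n\,b^q}{1-2^{-q}}+\frac{\sqrt n\,b^{q-1}\|\mathbf v\|_2}{\sqrt{1-4^{q-1}}}.$$

It remains to choose $b=\|\mathbf v\|_2/\sqrt n$. ■

Since one vector is considered at a time, the hypothesis on $A$ can be localized. Given a set $S$ of size $s\ge1$ and an integer $d\ge1$, let $\alpha(S,d)$ and $\beta(S,d)$ be the best constants in

$$\alpha(S,d)\|\mathbf z\|_2\le\|A\mathbf z\|_2\le\beta(S,d)\|\mathbf z\|_2,\qquad\|\mathbf z_{\overline S}\|_0\le d.$$

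We also require the upper bound for all 2-sparse $\mathbf z$, which is automatic if $d\ge2$. Then

$$\gamma(S,d):=\beta(S,d)^2/\alpha(S,d)^2\le\gamma_{s+d}.$$

The threshold is given by the strictly increasing function

$$\Gamma_q(\tau):=\min_{\rho>\tau}\frac{\rho+\rho^{2/q}}{\rho-\tau},\qquad\tau>0 .$$

From $\rho^2\ge4\tau(\rho-\tau)$, we get

$$\Gamma_q(\tau)>1+4\tau^{2/q-1}. \tag{6}$$

**Theorem 2.1** *Let $0<q\le1$, and let $\mathbf x$ be supported on a set $S$ of size $s$. If*

$$\gamma(S,d)<\Gamma_q\Big(\frac d{r_q(\mathbf x)}\Big)\qquad\text{for some integer }d\ge1, \tag{7}$$

*and in particular if $\gamma_{s+d}<\Gamma_q(d/r_q(\mathbf x))$, then $\mathbf x$ is recovered by (P$_q$).*

Replacing $r_q(\mathbf x)$ by its upper bound $s$ leads back to uniform conditions. For instance, $\Gamma_1(\tau)=(\sqrt\tau+\sqrt{\tau+1})^2$ is the bound of [1], and $\Gamma_q(1)$ is the bound of [16]. Our interest is in the case $r_q(\mathbf x)<s$, which two corollaries illustrate. The first comes from the choice $d=s$.

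**Corollary 2.1** *An $s$-sparse vector $\mathbf x$ is recovered by (P$_q$) if $\gamma_{2s}<\Gamma_q(s/r_q(\mathbf x))$. For $q<1$, this is strictly weaker than the sharp uniform condition $\gamma_{2s}<\Gamma_q(1)$, unless $\mathbf x$ has $s$ nonzero entries of equal modulus.*

For $q=1/2$, the uniform threshold for $\delta_{2s}$ is about $0.858$. For vectors with $r_q(\mathbf x)\le s/2$, it rises to about $0.975$.

The second corollary follows from (6) and Lemma 2.1(c).

**Corollary 2.2** *Let $0<q<1$ and suppose that $\gamma_{s+d}<\infty$. Then (P$_q$) recovers every $s$-sparse vector $\mathbf x$ with*

$$n(\mathbf x)\le C_q^{-1}\,\gamma_{s+d}^{-q/(2-q)}\,d .$$

In [7, Corollary 2.2], a large value of $\gamma_{2s+2}$ is compensated by taking $q$ small. Here $q$ stays fixed, and the order needs to exceed $s$ only by a multiple of $n(\mathbf x)$.

Theorem 2.1 is the case $\sigma=\eta=0$ of Theorem 3.1 below. The proof bounds the ℓ_2-norm of the error on $S$ by its ℓ_q-quasinorm off $S$. Minimality and (2) then give a bound in the opposite direction. Neither bound involves the size of $S$.

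## 3 Approximate recovery from noisy data

Now let $\mathbf x$ be arbitrary and suppose that $\|A\mathbf x-\mathbf y\|_2\le\eta$. We consider

$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\qquad\text{subject to}\quad\|A\mathbf z-\mathbf y\|_2\le\eta, \tag{P$_{q,\eta}$}$$

which has a solution by [7, Lemma 3.1]. Throughout, given $\gamma>1$, we write

$$c:=\gamma/(\gamma-1).$$

We first need a comparison lemma. Writing the small entries as an average of sparse vectors is the idea of Cai and Zhang [1]. The quadratic identity below, and the choices $p_i\propto|v_i|^q$ and $\lambda=1-q/2$ made later, come from Zhang and Li [16]. We construct the average by the pivotal sampling of Deville and Tillé [6], because its steps are 2-sparse.

**Lemma 3.1** *Let $\alpha>0$, $\gamma>1$, and $1/2\le\lambda\le1$. Let $\mathbf v=\mathbf h+\mathbf h'+\mathbf w$, where the three terms are supported on disjoint sets $T$, $T'$, and $I:=\operatorname{supp}\mathbf w$. Let $p_i\in(0,1]$, $i\in I$, have sum at most an integer $j$. Assume that, for every $J\subseteq I$ with $|J|\le j$,*

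- *$\|A\mathbf z\|_2\ge\alpha\|\mathbf z\|_2$ if $\mathbf z$ is supported on $T\cup J$,*
- *$\|A\mathbf z\|_2\le\sqrt\gamma\,\alpha\|\mathbf z\|_2$ if $\mathbf z$ is supported on $T\cup T'\cup J$ or is 2-sparse.*

*Then, with $U:=\sum_{i\in I}w_i^2/p_i$ and $\varepsilon:=\|A\mathbf v\|_2/\alpha$,*

$$c\|\mathbf h\|_2^2-\gamma\|\mathbf h'\|_2^2+\gamma(2\lambda-1)\|\mathbf w\|_2^2-(\gamma-1)\lambda^2U\le2\varepsilon\sqrt{c^2\|\mathbf h\|_2^2+\lambda^2U}. \tag{8}$$

**Proof.** Start from the point $\pi=(p_i)\in[0,1]^I$. While two coordinates $i,i'$ lie in $(0,1)$, take the maximal segment of the cube through $\pi$ in the direction $\mathbf e_i-\mathbf e_{i'}$. Move to one of its endpoints, with probabilities chosen so that the move has mean zero. Each move makes at least one more coordinate equal to $0$ or $1$. If a single fractional coordinate $i$ remains, make a last move of the same kind in the direction $\mathbf e_i$.

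The final point $\pi\in\{0,1\}^I$ has $\mathbb E\pi_i=p_i$ and $\sum\pi_i\le\lceil\sum p_i\rceil\le j$. Define $u_i:=w_i\pi_i/p_i$ on $I$ and $u_i:=0$ elsewhere. Then $\mathbf u$ is $j$-sparse, $\mathbb E\mathbf u=\mathbf w$, and $\mathbb E\|\mathbf u\|_2^2=U$.

Consider the quadratic form $F(\mathbf z):=\gamma\alpha^2\|\mathbf z\|_2^2-\|A\mathbf z\|_2^2$. The vector $\mathbf u-\mathbf w$ is a finite sum of 2-sparse martingale differences. The cross terms have mean zero, so $\mathbb EF(\mathbf u-\mathbf w)\ge0$. Set

$$\mathbf z:=c\mathbf h+\lambda\mathbf u,\qquad\mathbf z':=(c-1)\mathbf h-\mathbf h'+(\lambda-1)\mathbf u .$$

The vectors $\mathbf z-\mathbf v$ and $\mathbf z'$ have the same mean. Their centered parts are $\lambda(\mathbf u-\mathbf w)$ and $(\lambda-1)(\mathbf u-\mathbf w)$. Since $F(\mathbf z')\ge0$ by assumption,

$$\mathbb EF(\mathbf z-\mathbf v)=\mathbb EF(\mathbf z')+(2\lambda-1)\,\mathbb EF(\mathbf u-\mathbf w)\ge0. \tag{9}$$

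Define $Z,Y\ge0$ by

$$Z^2:=\mathbb E\|\mathbf z\|_2^2=c^2\|\mathbf h\|_2^2+\lambda^2U,$$

$$Y^2:=\mathbb E\|\mathbf z-\mathbf v\|_2^2=(c-1)^2\|\mathbf h\|_2^2+\|\mathbf h'\|_2^2+\lambda^2U-(2\lambda-1)\|\mathbf w\|_2^2 .$$

The lower bound on $A$, Minkowski's inequality, and (9) give

$$\alpha Z\le\big(\mathbb E\|A\mathbf z\|_2^2\big)^{1/2}\le\big(\mathbb E\|A(\mathbf z-\mathbf v)\|_2^2\big)^{1/2}+\|A\mathbf v\|_2\le\alpha(\sqrt\gamma\,Y+\varepsilon).$$

If $Z\ge\sqrt\gamma\,Y$, it follows that $Z^2-\gamma Y^2\le\varepsilon(Z+\sqrt\gamma\,Y)\le2\varepsilon Z$. Otherwise, $Z^2-\gamma Y^2\le 2\varepsilon Z$ is trivial. As $c^2-\gamma(c-1)^2=c$, this is (8). ■

We can now state the main theorem.

**Theorem 3.1** *Let $0<q\le1$ and $\mathbf x\in\mathbb R^N$. Let $S$ be any set of $s\ge1$ indices, let $r\ge r_q(\mathbf x_S)$, and put $\sigma:=\|\mathbf x_{\overline S}\|_q$. Suppose that, for some integer $d\ge1$ and some $\gamma>1$,*

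$$\gamma(S,d)\le\gamma<\Gamma_q(d/r). \tag{10}$$

*Then, with $\alpha:=\alpha(S,d)$, every solution $\mathbf x^*$ of (P$_{q,\eta}$) satisfies*

$$\|\mathbf x-\mathbf x^*\|_q\le C_1\,\sigma+D_1\,s^{1/q-1/2}\,\frac\eta\alpha, \tag{11}$$

$$\|\mathbf x-\mathbf x^*\|_2\le C_2\,\frac{\sigma}{d^{1/q-1/2}}+D_2\,\frac\eta\alpha. \tag{12}$$

*The constants $C_2,D_2$ depend only on $q$, $\gamma$, and $r/d$. The constants $C_1,D_1$ depend in addition on $s/d$.*

**Proof.** We use the constants

$$\lambda:=1-\frac q2,\quad g:=\sqrt{\frac{2-q}{\gamma q}},\quad\kappa:=\frac1g\Big(\frac\lambda c\Big)^{1/q},\quad\mu:=\kappa\Big(\frac rd\Big)^{1/q-1/2},\quad b:=\max\Big\{1,\frac{cg}\lambda\Big\}.$$

With $\tau=d/r$ and $\rho=c\tau/\lambda>\tau$, Condition (10) gives $(\gamma-1)\rho-\gamma\tau<\rho^{2/q}$. The left side equals $\tau/g^2$, so this says that $\mu<1$.

**Step 1: What the bound on $\gamma(S,d)$ gives.**
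For any $\mathbf v\in\mathbb R^N$, set

$$K:=\kappa\,d^{1/2-1/q}\|\mathbf v_{\overline S}\|_q,\qquad\varepsilon:=\|A\mathbf v\|_2/\alpha,\qquad\Delta:=(2+g)\varepsilon .$$

We claim that

$$\|\mathbf v_S\|_2\le K+\Delta,\qquad\|\mathbf v\|_2\le2b\,(K+\Delta). \tag{13}$$

If $\mathbf v_{\overline S}=0$, then $\|\mathbf v\|_2\le\varepsilon$ and the claim is clear. Otherwise, define $a>0$ and, for $i\in\overline S$, numbers $\xi_i,p_i$ by

$$a^q:=\frac{\lambda\|\mathbf v_{\overline S}\|_q^q}{cd},\qquad\xi_i:=\frac{|v_i|}a,\qquad p_i:=\frac\lambda c\,\xi_i^q .$$

Then $\sum_{i\in\overline S}p_i=d$ and $K=a\sqrt d/g$. Let $T$ consist of $S$ and of the indices $i\in\overline S$ with $p_i\ge1$. The remaining $p_i$ have sum at most $j:=d-|T\setminus S|$. Hence Lemma 3.1 applies with $\mathbf h=\mathbf v_T$, $T'=\emptyset$, and $\mathbf w=\mathbf v_{\overline T}$.

Write $H:=\|\mathbf h\|_2$, and let the sums below run over $\operatorname{supp}\mathbf w$. We have $U=(c/\lambda)a^2\sum\xi_i^{2-q}$, so the left side of (8) equals

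$$cH^2+\gamma a^2\sum\big[(1-q)\xi_i^2-\lambda\xi_i^{2-q}\big].$$

The arithmetic–geometric mean inequality gives $\xi^{2-q}\le(1-q)\xi^2+q\xi$. Each bracket is therefore at least $\frac q2(\xi_i^{2-q}-2\xi_i)$.

Put $\omega:=\gamma q/(2c)$ and $B:=\big(\omega a^2\sum\xi_i^{2-q}\big)^{1/2}$. Since $\omega a^2\sum\xi_i^q\le\omega a^2cd/\lambda=K^2$, the Cauchy–Schwarz inequality gives $\omega a^2\sum\xi_i\le BK$. Moreover, $\lambda^2U=c^2g^2B^2$. Dividing (8) by $c$, we obtain

$$H^2+B^2-2BK\le2\varepsilon\sqrt{H^2+g^2B^2}\le2\varepsilon H+2g\varepsilon B .$$

As in [7], we read this as membership in a disk. The point $(H,B)$ lies in the disk centered at $(\varepsilon,K+g\varepsilon)$ whose boundary passes through the origin. Its radius is at most $K+(1+g)\varepsilon$. Thus

$$H\le K+\Delta,\qquad\sqrt{H^2+B^2}\le2(K+\Delta).$$

Now (13) follows from $\|\mathbf v_S\|_2\le H$ and from $\|\mathbf v\|_2^2\le H^2+U\le b^2(H^2+B^2)$.

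**Step 2: What minimality gives.**
Take $\mathbf v:=\mathbf x-\mathbf x^*$. Since $\mathbf x$ is feasible,

$$\|\mathbf x_S\|_q^q+\sigma^q\ge\|\mathbf x^*\|_q^q\ge\|\mathbf x_S-\mathbf v_S\|_q^q+\|\mathbf v_{\overline S}\|_q^q-\sigma^q .$$

Where [7] applies the triangle inequality on $S$, we apply (2):

$$\|\mathbf v_{\overline S}\|_q^q\le G_{\mathbf x_S}(\mathbf v_S)+2\sigma^q\le r^{1-q/2}\|\mathbf v_S\|_2^q+2\sigma^q .$$

Multiplying by $(\kappa d^{1/2-1/q})^q$ and using (13) yields

$$K^q\le\mu^q(K+\Delta)^q+2\big(\kappa\,d^{1/2-1/q}\sigma\big)^q. \tag{14}$$

**Step 3: The two error bounds.**
Let $\nu:=2\mu/(1+\mu)<1$. Suppose first that $\Delta\le K(1-\mu)/(1+\mu)$. Then $K+\Delta\le2K$ and $\mu(K+\Delta)\le\nu K$, so (14) gives $(1-\nu^q)K^q\le2(\kappa d^{1/2-1/q}\sigma)^q$. In the opposite case, $K+\Delta\le2\Delta/(1-\mu)$. As $\|A\mathbf v\|_2\le2\eta$, both cases lead to

$$K+\Delta\le C\frac\sigma{d^{1/q-1/2}}+D\frac\eta\alpha,\qquad C:=2\kappa\Big(\frac2{1-\nu^q}\Big)^{1/q},\quad D:=\frac{4(2+g)}{1-\mu}.$$

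By (13), the estimate (12) holds with $C_2=2bC$ and $D_2=2bD$. Next, with $\Theta:=\big((s/d)^{1-q/2}+\kappa^{-q}\big)^{1/q}$,

$$\|\mathbf v\|_q^q\le s^{1-q/2}\|\mathbf v_S\|_2^q+\|\mathbf v_{\overline S}\|_q^q\le\Theta^q\,d^{1-q/2}(K+\Delta)^q .$$

So (11) holds with $C_1=\Theta C$ and $D_1=\Theta(d/s)^{1/q-1/2}D$. ■

**Remark.** Theorem 3.1 contains [7, Theorem 3.1]. Let $S$ index the $s$ largest entries of $\mathbf x$ in modulus, and take $r=s$, $d=2t-s\ge t$, $\gamma=\max\{\gamma_{2t},2\}$, and $\eta=\beta_{2s}\theta$. By (6), Condition (1) implies (10), and $\eta/\alpha\le\sqrt{\gamma_{2t}}\,\theta$. The noise constant $D_2$ of [7] grows exponentially as $q\to0$. Here $D_2=O(1/q)$ for fixed $\gamma$ and $r\le d$.

The gain also applies to vectors that are not sparse. Suppose that the ordered moduli of $\mathbf x$ are $\vartheta^i$ with $0<\vartheta<1$, that $q<1$ and $\eta=0$, and that $\gamma_k\le\gamma$. Then $n(\mathbf x)$ is bounded in terms of $\vartheta$, so for large $k$, (10) holds with $s=k-d$ and a fixed $d=d(q,\vartheta,\gamma)$. The ℓ_2-error is therefore $O(\vartheta^k)$. Condition (1) requires $s\le k/2$, and so gives at best $\vartheta^{k/2}$, up to a power of $k$.

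## 4 Optimality of the condition

The counterexamples in this section use the matrices of Davies and Gribonval [5]. Given $\mathbf v\ne0$, let $A_{\mathbf v}$ be an $(N-1)\times N$ matrix whose rows form an orthonormal basis of $\mathbf v^\perp$. Then $\|A_{\mathbf v}\mathbf z\|_2^2=\|\mathbf z\|_2^2-\langle\mathbf z,\mathbf v\rangle^2/\|\mathbf v\|_2^2$, so

$$\frac{\|\mathbf v_{\overline J}\|_2^2}{\|\mathbf v\|_2^2}\,\|\mathbf z\|_2^2\le\|A_{\mathbf v}\mathbf z\|_2^2\le\|\mathbf z\|_2^2\qquad\text{if }\operatorname{supp}\mathbf z\subseteq J. \tag{15}$$

In the counterexamples, $\mathbf x$ is padded with zeros so that $N$ is large enough. We first show that there is no nonzero vector for which $d$ can be replaced by $d+1$ on the right side of (7).

**Theorem 4.1** *Let $0<q\le1$ and $d\ge1$, and let $\mathbf x\ne0$ have support $S$. There is a matrix with*

$$\gamma(S,d)<\Gamma_q\Big(\frac{d+1}{r_q(\mathbf x)}\Big)$$

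*for which $\mathbf x$ is not a solution of (P$_q$).*

**Proof.** Let $r=r_q(\mathbf x)$. By Lemma 2.1(a), some $\mathbf u\ne0$ supported on $S$ satisfies $G_{\mathbf x}(\mathbf u)=r^{1-q/2}\|\mathbf u\|_2^q$. Let $\rho$ attain the minimum defining $\Gamma_q((d+1)/r)$, and put $L:=\lfloor r\rho\rfloor>d$. Let $\mathbf v$ equal $\mathbf u$ on $S$, equal $a>0$ on $L$ further indices, and vanish elsewhere. By (15), the matrix $A_{\mathbf v}$ satisfies

$$\gamma(S,d)\le\frac{L+\|\mathbf u\|_2^2/a^2}{L-d}.$$

When $La^q=G_{\mathbf x}(\mathbf u)$, the right side is

$$\frac{L+r(L/r)^{2/q}}{L-d}<\frac{r\rho+r\rho^{2/q}}{r\rho-d-1}=\Gamma_q\Big(\frac{d+1}r\Big).$$

The strict inequality persists for slightly smaller $a$. For such $a$,

$$\|\mathbf x-\mathbf v\|_q^q=\|\mathbf x\|_q^q-G_{\mathbf x}(\mathbf u)+La^q<\|\mathbf x\|_q^q,$$

while $A_{\mathbf v}(\mathbf x-\mathbf v)=A_{\mathbf v}\mathbf x$. ■

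The ordinary constants $\gamma_k$ carry more information than the localized ones, and they also make sense for $k\le s$. We now locate, for each vector, the order at which a bound on them begins to guarantee recovery. Fix $0<q<1$, $\gamma>1$, and $\mathbf x\ne0$ with support $S$ of size $s$. Define

$$\psi(u):=\min\Big\{u^2,\frac{\gamma-u^2}{\gamma-1}\Big\},$$

$$\Psi(\mathbf x):=\sup\Big\{G_{\mathbf x/a}(\mathbf u)+\sum_{i\in S}\psi(u_i):\ a>0,\ \operatorname{supp}\mathbf u\subseteq S,\ G_{\mathbf x/a}(\mathbf u)\ge0\Big\}.$$

**Theorem 4.2** *One has $s\le\Psi(\mathbf x)\le s+C_q'\,\gamma\,n(\mathbf x)$, where $C'_q$ depends only on $q$. Moreover:*

*(a) If $\beta_{k+s}^2/\alpha_k^2\le\gamma$ and $c(k-1)\ge\Psi(\mathbf x)$, then $\mathbf x$ is recovered by (P$_q$).*

*(b) If $\gamma_k\le\gamma$ and $c(k-1)\ge\Psi(\mathbf x)+r_q(\mathbf x)$, then $\mathbf x$ is recovered by (P$_q$).*

*(c) If $ck<\Psi(\mathbf x)-1$, there is a matrix with $\gamma_k\le\beta_{k+s}^2/\alpha_k^2\le\gamma$ for which $\mathbf x$ is not recovered.*

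**Proof.** The choice $a=\min_{i\in S}|x_i|$, $\mathbf u=\operatorname{sgn}(\mathbf x)$ gives $\Psi(\mathbf x)\ge s$. For the upper bound, put $\xi=x_i/a$ and consider the term $|\xi|^q-|\xi-u|^q+\psi(u)$. If $|\xi|<1$, it is at most $1+|\xi|^q$. If $|\xi|\ge1$, put $\zeta:=|\xi|^{q-1}\le1$ and $t:=\max\{|u|-1,0\}$. By (3), the term is at most

$$\zeta(1+t)+1-\frac{t^2}{\gamma-1}\le1+\zeta+\frac{(\gamma-1)\zeta^2}4\le1+\gamma\zeta .$$

Summing over $S$ with the help of (5) gives the bound.

For (a) and (b), note that $k\ge2$. Suppose that $\|\mathbf x-\mathbf v\|_q\le\|\mathbf x\|_q$ for some nonzero $\mathbf v\in\ker A$. Then $\|\mathbf v\|_0>k$, and

$$\|\mathbf v_{\overline S}\|_q^q\le G_{\mathbf x}(\mathbf v_S). \tag{16}$$

Consider a level $a>0$ and a set $T$ with $\{i:|v_i|>a\}\subseteq T\subseteq\{i:|v_i|\ge a\}$. Put $T':=S\setminus T$ in case (a), and $T':=\emptyset$ in case (b). Let

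$$I:=\operatorname{supp}\mathbf v\setminus(T\cup T'),\qquad p_i:=\frac{|v_i|}{2ca},\qquad P:=|T|+\sum_{i\in I}p_i .$$

Let $a$ increase from $0$ to $\infty$, removing the indices from $T$ one at a time. Then $P$ decreases from $\|\mathbf v\|_0>k$ to $0$, continuously except for jumps of size at most $1$. So we can choose $a$ and $T$ with $k-1<P\le k$. After rescaling $\mathbf x$ and $\mathbf v$, we may assume that $a=1$.

Lemma 3.1 applies with $\alpha=\alpha_k$, $\lambda=1/2$, $j=k-|T|$, and $\varepsilon=0$. Here $U=2c\|\mathbf v_I\|_1$, so (8) becomes

$$\frac{\|\mathbf v_T\|_2^2}{\gamma-1}\le\|\mathbf v_{T'}\|_2^2+\frac12\|\mathbf v_I\|_1 .$$

Combining this with $cP=c|T|+\frac12\|\mathbf v_I\|_1$ yields

$$c(k-1)<\sum_{i\in T}\frac{\gamma-v_i^2}{\gamma-1}+\sum_{i\in T'}v_i^2+\sum_{i\in I}|v_i|. \tag{17}$$

Each summand is at most $\min\{|v_i|,1\}\le|v_i|^q$. By (16), the summands with $i\notin S$ therefore add up to at most $G_{\mathbf x}(\mathbf v_S)$, which is nonnegative. In case (a), the summand with index $i\in S$ is $\psi(v_i)$. Hence $c(k-1)<\Psi(\mathbf x)$, a contradiction.

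In case (b), let $R:=\{i\in S:|x_i|<1\}$, and define $\mathbf u$ on $S$ by

$$u_i:=\begin{cases}x_i,&i\in R,\\ \operatorname{sgn}x_i,&i\notin R,\ |v_i|<1,\\ v_i,&i\notin R,\ |v_i|\ge1.\end{cases}$$

Then $|x_i-u_i|\le|x_i-v_i|$ on $S$, and

$$G_{\mathbf x}(\mathbf u)\ge G_{\mathbf x}(\mathbf v_S)+\sum_{i\in R}|x_i-v_i|^q\ge0 .$$

For $i\in S\setminus R$, the summand in (17) is at most $\psi(u_i)$. For $i\in R$, it is at most $\min\{|v_i|,1\}\le|x_i|^q+|x_i-v_i|^q$, while $\psi(u_i)\ge0$. It follows that $c(k-1)<\Psi(\mathbf x)+M$, where $M:=\|\mathbf x_R\|_q^q$. Since $\|\mathbf x_R\|_2^2\le M$, (2) gives $M=G_{\mathbf x}(\mathbf x_R)\le r_q(\mathbf x)^{1-q/2}M^{q/2}$. Thus $M\le r_q(\mathbf x)$, again a contradiction.

For (c), choose an admissible pair $(a,\mathbf u)$ in the definition of $\Psi(\mathbf x)$ whose value exceeds $ck+1$. Rescale $\mathbf x$ so that $a=1$. Let $\mathbf v$ equal $\mathbf u$ on $S$, equal $1$ on $\lfloor G_{\mathbf x}(\mathbf u)\rfloor$ further indices, and vanish elsewhere. Then $\|\mathbf x-\mathbf v\|_q\le\|\mathbf x\|_q$ and $\sum_i\psi(v_i)>ck$. In particular $\mathbf v\neq0$, so $\mathbf x$ is not recovered when $A=A_{\mathbf v}$. For $|J|\le k$,

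$$ck<\sum_i\psi(v_i)\le c|J|-\frac{\|\mathbf v_J\|_2^2}{\gamma-1}+\|\mathbf v_{\overline J}\|_2^2,$$

which implies $\|\mathbf v\|_2^2<\gamma\|\mathbf v_{\overline J}\|_2^2$. By (15), we have $\alpha_k^2\ge1/\gamma$ and $\beta_{k+s}\le1$. ■

**Remark.** The critical order is thus confined to an interval of length less than $2$ for the ratio $\beta_{k+s}^2/\alpha_k^2$. For $\gamma_k$, the interval has length less than $r_q(\mathbf x)+2$, and we have not closed this gap. In both cases, the critical order is $(1-1/\gamma)s+O(n(\mathbf x))$ for fixed $q$ and $\gamma$. When $n(\mathbf x)$ is small compared with $s$, a restricted isometry condition of order *smaller than the sparsity* therefore guarantees recovery.

## 5 Number of measurements

Let $m_q(N,s,r)$ be the least number of rows of a matrix with which (P$_q$) recovers every $s$-sparse $\mathbf x\in\mathbb R^N$ satisfying $r_q(\mathbf x)\le r$. The case $r=s$ of the following estimate is known from [2, 8], and our lower bound adapts the packing argument of [8].

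**Theorem 5.1** *There are absolute constants $c_1,c_2>0$ such that, for $0<q<1$ and $2\le r\le s\le N/4$,*

$$c_1\Big(s+\frac{qs\log(N/s)}{\log(2s/r)}\Big)\le m_q(N,s,r)\le c_2\Big(s+\frac{qs\log(N/s)}{\log(2s/r)}\Big).$$

*Moreover, $m_q(N,s,r)/s\to1$ along any sequence of such parameters for which $\log(N/s)=o(\log(s/r))$.*

**Proof.**

**Step 1: Upper bounds.**
Consider an $m\times k$ standard Gaussian matrix with $m\ge k\ge2$, and put $m':=m-k+1$. For $t,u>0$, its extreme singular values satisfy

$$\mathbb P\big(s_{\max}>2\sqrt m+t\big)\le e^{-t^2/2},\qquad\mathbb P\Big(s_{\min}\le\frac{u\,m'}{e\sqrt m}\Big)\le u^{m'},$$

by [4, Theorem II.13] and [9, Proposition A.3], respectively.

Let $k\le N$ and $\Lambda:=k\log(e^2N/k)$. An $m\times N$ Gaussian matrix has at most $e^{\Lambda-k}$ submatrices with $k$ columns. Apply the two bounds to each of them, with $t=\sqrt{2\Lambda}$ and $u=e^{-\Lambda/m'}$. With probability at least $1-2e^{-k}>0$,

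$$\gamma_k\le\Big(\frac{em}{m'}\Big)^2\big(2+\sqrt{2\Lambda/m}\big)^2e^{2\Lambda/m'}\le67\Big(\frac m{m'}\Big)^2e^{4\Lambda/m'}, \tag{18}$$

where we used $2+\sqrt{2z}\le3e^z$ for $z\ge 0$.

If $N<135s$, the identity matrix proves the upper bound. Otherwise take $d=134s$, $k=s+d$, and

$$m'=\max\big\{k,\lceil4q\Lambda/\log(2s/r)\rceil\big\}.$$

Then $m\le2m'$, and (18) gives $\gamma_k\le268(2s/r)^{1/q}\le4(d/r)^{2/q-1}$. By (6), Theorem 2.1 applies to all the vectors in question. The upper bound follows because $\Lambda\le135s\log(N/s)$.

For the last assertion, fix $0<\epsilon<1$ and take $d=m'=\lceil\epsilon s\rceil$ and $k=s+d$. By (18), $\log\gamma_k=O_\epsilon(\log(N/s))=o(\log(s/r))$. Also $s/r\to\infty$, since $N\ge4s$. Eventually $\gamma_k\le4d/r\le4(d/r)^{2/q-1}$, so $\limsup m_q/s\le1+2\epsilon$. Step 2 shows that $m_q\ge s$, which completes the proof of this assertion.

**Step 2: A necessary null space property.**
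First, adding a very large entry barely increases the effective sparsity. Precisely, if $\mathbf x\ne0$ and $x_j=0$, then

$$\limsup_{|M|\to\infty}r_q(\mathbf x+M\mathbf e_j)\le r_q(\mathbf x). \tag{19}$$

Indeed, (2) and (3) give

$$\frac{G_{\mathbf x+M\mathbf e_j}(\mathbf v)}{\|\mathbf v\|_2^q}\le\begin{cases}r_q(\mathbf x)^{1-q/2}+|M|^{(q-1)/2},&0<\|\mathbf v\|_2\le|M|^{1/2},\\ \|\mathbf x\|_q^q\,|M|^{-q/2}+1,&\|\mathbf v\|_2>|M|^{1/2}.\end{cases}$$

Now let $A$ have $m$ rows and recover all the vectors in question. Put $r':=\lfloor r/2\rfloor$, so that $1\le r'<r$. We claim that

$$\|\mathbf v_R\|_q\le\|\mathbf v_{\overline S}\|_q\qquad\text{if }\mathbf v\in\ker A,\ R\subseteq S,\ |R|\le r',\ |S|\le s. \tag{20}$$

We may assume that $\mathbf v_R\ne0$. Let $\mathbf x:=\mathbf v_R+\sum_{j\in S\setminus R}M_j\mathbf e_j$, where $M_jv_j\ge0$ and $|M_j|\ge|v_j|$. Since $r_q(\mathbf v_R)\le r'<r$, (19) lets us choose the $M_j$ successively so large that $r_q(\mathbf x)\le r$. Then $\|\mathbf x\|_q\le\|\mathbf x-\mathbf v\|_q$, and (20) follows from $|M_j-v_j|\le|M_j|$.

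In particular, $\ker A$ contains no nonzero $s$-sparse vector, so $m\ge s$.

**Step 3: Packing.**
Let $s':=\lfloor s/2\rfloor\ge r'$. By [8, Lemma 2.3], there are at least $(N/4s')^{s'/2}$ subsets $J$ of $\{1,\dots,N\}$ of size $s'$ whose pairwise intersections have size less than $s'/2$. Let $\mathcal B$ be the unit ℓ_q-ball. We claim that the sets $A(\mathbf 1_J+(r'/3)^{1/q}\mathcal B)$ are pairwise disjoint.

Otherwise, $\ker A$ contains a vector $\mathbf v=\mathbf 1_J-\mathbf 1_{J'}+\mathbf w$ with $J\ne J'$ and $\|\mathbf w\|_q^q\le2r'/3$. The symmetric difference $S$ of $J$ and $J'$ has between $s'$ and $s$ elements. Apply (20) to a subset $R\subseteq S$ of size $r'$. This gives $r'-\|\mathbf w_R\|_q^q\le\|\mathbf w_{\overline S}\|_q^q$, hence $\|\mathbf w\|_q^q\ge r'$, which is impossible.

All these sets lie in $(s'+r'/3)^{1/q}A(\mathcal B)$. Comparing volumes in the range of $A$, and using $r'\ge r/4$, we get

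$$\Big(\frac N{4s'}\Big)^{s'/2}\le\Big(1+\frac{3s'}{r'}\Big)^{m/q}\le\Big(\frac{2s}r\Big)^{3m/q}.$$

Since $s'\ge s/3$ and $N/(4s')\ge\sqrt{N/s}$, it follows that

$$m\ge\frac{qs\log(N/s)}{36\log(2s/r)}.$$

Together with $m\ge s$, this proves the lower bound. ■

For example, let $q=1/2$, $N=s^2$, and $r=\sqrt s$. A single matrix with $O(s)$ rows then lets (P$_{1/2}$) recover every $s$-sparse vector of effective sparsity at most $r$. By (19), this class contains every $s$-sparse sign pattern, so ℓ_1-minimization needs on the order of $s\log s$ measurements for the same class [8].
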